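\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Random Matrix Statistics for the Correlation Matrix of the Sherrington--Kirkpatrick Model at High Temperature}
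\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the eigenvalues of the two point correlation matrix of the Gaussian Sherrington--Kirkpatrick model on the scale of their spacing. For every temperature and uniform external field that satisfy the strict de Almeida--Thouless condition, we prove that the bulk statistics, averaged over the energy, are those of the Gaussian Orthogonal Ensemble. In particular, the empirical distribution of the unfolded level spacings of a single sample converges in probability to the Gaudin--Mehta law. At zero field and above the critical temperature, we also prove that the largest eigenvalue has Tracy--Widom fluctuations. For the bulk, we use the differentiated TAP equations to derive the microscopic loop equations, and then apply the characterization of the sine process by Bourgade and Huang.
\end{abstract}

\section{Introduction}

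The Sherrington--Kirkpatrick (SK) model is the Gibbs measure $\langle f\rangle=Z_N^{-1}\sum_\sigma f(\sigma)e^{H_N(\sigma)}$ on $\{-1,1\}^N$ with Hamiltonian
\[
H_N(\sigma)=\sum_{1\le i<j\le N}g_{ij}\sigma_i\sigma_j+h\sum_{i=1}^N\sigma_i .
\]
Here $h\in\R$, and the $g_{ij}$ are independent centered Gaussians of variance $t/N$, where $t=\beta^2>0$. The subject of this paper is the correlation matrix, or susceptibility matrix,
\[
M=\big(\langle\sigma_i\sigma_j\rangle-m_im_j\big)_{1\le i,j\le N},\qquad m_i=\langle\sigma_i\rangle .
\]
It is positive definite, and its eigenvectors are the normal modes of the linear response of the system.

Let $Z$ be a standard Gaussian. For $h\ne0$, let $q$ be the unique solution of $q=\E\tanh^2(h+\sqrt{tq}Z)$, and put $q=0$ for $h=0$. By high temperature we mean the strict de Almeida--Thouless (AT) condition \cite{AT}
\begin{equation}\label{eq:AT}
\alpha:=t\,\E\sech^4(h+\sqrt{tq}Z)<1 .
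\end{equation}
For $h=0$ it reads $t<1$. By the recent work of Lopatto \cite{Lop}, condition \eqref{eq:AT} describes the interior of the replica symmetric phase. Quantitative bounds in this region were obtained by Kusuoka and Nakajima \cite{KN}.

The spectrum of $M$ has long been studied in physics, see for instance \cite{BM}. Adhikari, Brennecke, von Soosten and Yau \cite{ABSY} derived Thouless--Anderson--Palmer (TAP) equations \cite{TAP} for the entries of $M$ when $t<\log2$. In \cite[Remark 1.5]{ABSY} they read these equations as saying that, up to a term of rank one,
\begin{equation}\label{eq:heur}
M^{-1}\approx D-G,\qquad D=\diag\Big(\frac1{1-m_i^2}+t(1-q)\Big),
\end{equation}
where $G$ is the symmetric matrix of the couplings. They proposed to treat the right hand side as a deformed Gaussian Orthogonal Ensemble (GOE), and they recovered \eqref{eq:AT} heuristically in this way.

This picture has since been confirmed in several respects on the macroscopic scale. For $h=0$ and $t<1$, El Alaoui and Gaitonde \cite{EG} bounded $\E\|M\|_\op$, and Brennecke, Schertzer, Xu and Yau \cite[Theorem 1.1]{BSXY} proved that
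\begin{equation}\label{eq:BSXY}
\big\|M-(1+t-G)^{-1}\big\|_\op\to0\quad\text{in probability.}
\end{equation}
For $h\neq0$, Brennecke, Xu and Yau \cite{BXY} proved that $\|M\|_\op$ is tight in Talagrand's high temperature region, and Gufler, Schertzer and Schmidt \cite{GSS} studied the limiting spectral distribution of the TAP Hessian. The fluctuations of a single entry of $M$ were determined in \cite{BSV}. Covariance estimates of the type \eqref{eq:heur} also underlie recent sampling algorithms \cite{DLSS,DHMR}.

The characteristic predictions of random matrix theory, however, concern individual eigenvalues. To our knowledge, none of them has been proved for $M$ at any $t>0$. They do not follow from \eqref{eq:heur}, for two reasons. The eigenvalue spacing is $N^{-1}$ in the bulk and $N^{-2/3}$ at the edge, whereas the terms neglected in \eqref{eq:heur}, such as the fluctuations of $\sum_jg_{ij}^2$, have norm at least of order $N^{-1/2}$. Moreover, both $D$ and the neglected terms are nonlinear functions of $G$. Thus $M^{-1}$ has no evident independent Gaussian component, which is what the Dyson Brownian motion method \cite{EY} exploits.

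Our aim is to prove these predictions. Let $d=\cosh^2(h+\sqrt{tq}Z)+t(1-q)$. For $z$ in the upper half plane $\C_+$, let $S(z)$ be the unique solution in $\C_+$ of
\begin{equation}\label{eq:S}
S(z)=\E\,\frac1{d-z-tS(z)} .
\end{equation}
This is the Stieltjes transform of the free convolution of the law of $d$ with the semicircle law of variance $t$. By \cite{Bia}, $S$ has a bounded continuous extension to $\C_+\cup\R$, the free convolution has the density $\rho=\pi^{-1}\im S$, and $S$ continues analytically across the open set $\{\rho>0\}$.

We denote by $\mathrm{Sine}_1$ the bulk limit of the GOE eigenvalues, normalized to unit intensity. The distribution of its nearest neighbor spacings is the Gaudin--Mehta law \cite{Meh}. Point configurations carry the vague topology. Our main result is the following.

\begin{theorem}\label{thm:bulk}
Let $t>0$ and $h\in\R$ satisfy \eqref{eq:AT}, and let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $M^{-1}$. The following limits hold in probability as $N\to\infty$.
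\begin{itemize}
\item[(a)] The measure $N^{-1}\sum_a\delta_{\lambda_a}$ converges weakly to $\rho(x)\,dx$.
\item[(b)] Let $I\subset\{\rho>0\}$ be a compact interval of positive length, and let $\Psi$ be a bounded continuous function of point configurations. Then
\[
\frac1{|I|}\int_I\Psi\Big(\sum_{a=1}^N\delta_{N\rho(E)(\lambda_a-E)}\Big)\,dE\;\longrightarrow\;\E\,\Psi(\mathrm{Sine}_1).
\]
\item[(c)] The measure $N^{-1}\sum_{a<N}\delta_{N\rho(\lambda_a)(\lambda_{a+1}-\lambda_a)}$ converges weakly to the Gaudin--Mehta law.
\end{itemize}
\end{theorem}

We use $M^{-1}$ only because its density is simpler. The map $x\mapsto1/x$ is smooth on $\{\rho>0\}$ and $\mathrm{Sine}_1$ is invariant under reflection, so the theorem also holds for the eigenvalues of $M$, with the density $x^{-2}\rho(1/x)$. Part (a) is close to what one obtains by combining \cite{BXY,GSS,Lop}, and it serves here to fix the unfolding. The new statements are (b) and (c).

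At zero field we can also treat the top of the spectrum. It follows from \eqref{eq:BSXY} that $\|M\|_\op\to(1-\beta)^{-2}$, and our second result identifies the fluctuations.

\begin{theorem}\label{thm:edge}
Let $h=0$ and $0<\beta<1$, and let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $M$. For every fixed $k$, the vector
\[
\Big(\beta^{-1}(1-\beta)^4N^{2/3}\big(\mu_a-(1-\beta)^{-2}\big)\Big)_{1\le a\le k}
\]
converges in distribution to the $k$ largest points of the $\mathrm{Airy}_1$ point process. In particular, the rescaled norm of $M$ converges to the GOE Tracy--Widom law.
\end{theorem}

We make no claim about bulk statistics at a fixed energy, about the edge when $h\ne0$, or about parameters with $\alpha\ge1$.

Let us explain the mechanism behind Theorem \ref{thm:bulk}. Instead of approximating $M^{-1}$ to a precision below the spacing, we differentiate it. If $\kappa_k$ denotes the $k$-th cumulant tensor of the spins, then the derivative with respect to $G$ in a symmetric direction $X$ is exactly
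\begin{equation}\label{eq:Jac}
\partial_XM^{-1}=-X-M^{-1}\cT(X)M^{-1},\qquad \cT(X)=\tfrac12\kappa_4(\cdot,\cdot,X)+\kappa_3(\cdot,\cdot,Xm).
\end{equation}
Indeed, with $\bar\sigma=\sigma-m$, the matrix $\partial_XM$ is the Gibbs covariance of $\bar\sigma\bar\sigma^T$ with $\frac12\bar\sigma\cdot X\bar\sigma+\bar\sigma\cdot Xm$, which equals $MXM+\cT(X)$. If the spins were Gaussian, $\cT$ would vanish, and integration by parts in $G$ would produce the level repulsion of the GOE. For Ising spins, $\cT$ is not small. However, only the cumulants of pairs of normal modes $u_a\cdot\sigma$, $u_b\cdot\sigma$ enter the computation, and the TAP equations show that these are small when the eigenvectors are delocalized. The remaining term involves the numbers $u_a\cdot Gu_a$, which turn out to be close to a smooth function of $\lambda_a$. After averaging over the energy, both facts are needed for most eigenvectors only. For this it is enough to control the resolvent at distance $N^{-c}$ from the real axis, for some small $c>0$.

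In this way we obtain the microscopic loop equations, which characterize $\mathrm{Sine}_1$ by a theorem of Bourgade and Huang \cite{BH}. That theorem has been applied to regular graphs \cite{BH,HHW} and, together with a weak form of quantum unique ergodicity, to polynomials of Wigner matrices \cite{Poly}. Our cumulant estimates use the Brownian couplings of \cite{ABSY}, combined with overlap concentration as in \cite{BXY}. The proof of Theorem \ref{thm:edge} is separate. It compares the Ising and spherical models by a second moment computation, an idea that Du and Huang \cite{DH} used for the critical partition function.

Section \ref{sec:not} fixes the notation. Section \ref{sec:corr} bounds the cumulants of all orders, and Section \ref{sec:TAP} derives the TAP equations for them. Section \ref{sec:vec} contains the proof of Theorem \ref{thm:bulk}(a) and the estimates on the eigenvectors. We complete the proof of Theorem \ref{thm:bulk} in Section \ref{sec:bulk} and prove Theorem \ref{thm:edge} in Section \ref{sec:edge}.

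\section{Notation}\label{sec:not}

We assume \eqref{eq:AT} from now on. We add independent diagonal couplings $g_{ii}\sim\mathcal N(0,2t/N)$ and write the interaction as $\frac12\sigma\cdot G\sigma$. This changes neither the Gibbs measure nor the validity of \eqref{eq:BSXY}. The matrix $G$ then has density proportional to $\exp(-N\Tr G^2/4t)$. If $e$ runs over an orthonormal basis of the real symmetric matrices, then
\begin{equation}\label{eq:IBP}
\E\Tr\big(GB(G)\big)=\frac{2t}N\,\E\sum_e\Tr\big(e\,\partial_eB(G)\big),\qquad
2\sum_e\Tr(eAeB)=\Tr A\Tr B+\Tr A^TB .
\end{equation}
We set $\tr=N^{-1}\Tr$.

To generate correlation functions, we replace the field at site $i$ by $h+y_i$ and denote by $\nabla$ the gradient in $y$. All expressions are evaluated at $y=0$ after differentiation. Thus $\kappa_k=\nabla^k\log Z_N=\nabla^{k-1}m$ and $\kappa_2=M$. The Euclidean (Hilbert--Schmidt) norm of a tensor $T$ is $|T|$, and $T(v_1,\dots,v_j)$ is its contraction with the vectors $v_1,\dots,v_j$. We write $v\cdot\nabla^km=\sum_jv_j\nabla^km_j$ and $q_N=|m|^2/N$. The $\ell^p$ norm of a vector is $|v|_p$, and $\|\cdot\|_p$ is the norm of $L^p(\PP)$.

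The notation $T=\cO(b)$ means that $\|\,|T|\,\|_p\le C_pb$ for every $p<\infty$. For example, $\|G\|_\op=\cO(1)$. Constants $C,c>0$ may depend on $t$, $h$ and any other fixed parameters, but not on $N$.

Finally, $(u_a)$ is a measurable orthonormal basis with $M^{-1}u_a=\lambda_au_a$, and
\[
R_z=(M^{-1}-z)^{-1},\qquad P_z=M^{-1}R_z=1+zR_z,\qquad S_N(z)=\tr R_z .
\]
Stieltjes transforms are extended to the lower half plane by reflection. By \eqref{eq:Jac},
\begin{equation}\label{eq:dR}
\partial_XR_z=R_zXR_z+P_z\cT(X)P_z .
\end{equation}

\section{Bounds on Cumulants}\label{sec:corr}

The induction in this section requires a class of systems that is stable under removing a spin. A \emph{perturbed system of order $L$} is obtained by removing at most $L$ spins and adding independent $\mathcal N(0,v/N)$ variables, with $0\le v\le L$, to the fields at the remaining $n$ sites. The couplings keep the variance $t/N$, and still $q_N=|m|^2/N$. In this section, $\cO$-bounds hold uniformly over the perturbed systems of order $L$, for each fixed $L$.

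\begin{lemma}\label{lm:overlap}
For two replicas $\sigma^1,\sigma^2$ and every $p\geq 1$, we have $\E\langle|\sigma^1\cdot\sigma^2-Nq|^p\rangle\le C_{p,L}N^{p/2}$. Consequently,
\begin{equation}\label{eq:apriori}
q_N=q+\cO(N^{-1/2}),\qquad Mm=\cO(N^{3/4}),\qquad \kappa_k=\cO(N^{k/4})\quad(k\ge2).
\end{equation}
\end{lemma}

\begin{proof}
For the unperturbed system the overlap bound is known, as we now recall. If $h\ne0$, we may assume $h>0$. Let $dY_u=t\tanh Y_u\,du+\sqrt t\,dW_u$ for $u\ge q$, where $W$ is a Brownian motion and $Y_q=h+\sqrt{tq}Z$. Talagrand \cite[Theorem 13.7.1]{Tal} proves that $\E\langle\exp((\sigma^1\cdot\sigma^2-Nq)^2/CN)\rangle\le2$, provided that \eqref{eq:AT} holds and
\[
\frac t2\int_q^{q'}\big(\E\tanh^2Y_u-u\big)\,du<0\qquad\text{for all }q'\in(q,1].
\]
See also \cite[Theorem 2.1]{BXY}. By It\^o's formula for $\log\cosh Y_u$, the left hand side is the derivative of the one step functional that appears in \cite[(1.7)]{BXY}. Under \eqref{eq:AT}, the integrand is negative for $u>q$, by \cite[Section 5]{Lop} and \cite[Proposition 2.2]{KN}.

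If $h=0$, we follow \cite[Chapter 11]{Tal}. Let $\hat Z=Z_N/\E Z_N$, and let $r$ be a sum of $N$ independent uniform signs. For every function $f$,
\begin{equation}\label{eq:second}
\E\,\hat Z^2\langle f(\sigma^1\cdot\sigma^2)\rangle=\E\,f(r)e^{tr^2/2N},\qquad\text{and}\qquad \E\,e^{t'r^2/2N}\le(1-t')^{-1/2}\quad(0\le t'<1).
\end{equation}
By the Paley--Zygmund and Markov inequalities, the event $\{\hat Z\ge1/2,\ \langle(\sigma^1\cdot\sigma^2)^2\rangle\le CN\}$ has probability at least $c$. As a function of the normalized couplings, $\log\hat Z$ is convex with squared gradient $t\langle(\sigma^1\cdot\sigma^2)^2\rangle/2N$. Hence $-\log\hat Z$ is at most $\log2$ plus $C$ times the distance to this event, and Gaussian concentration gives
\begin{equation}\label{eq:Zinv}
\hat Z^{-1}=\cO(1).
\end{equation}
The overlap bound now follows from $\E\langle|f|\rangle\le\|\hat Z^{-1}\|_2(\E\hat Z^2\langle f^2\rangle)^{1/2}$.

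Next, consider a perturbed system $\langle\cdot\rangle'$. Let $\langle\cdot\rangle_0$ be the system on its $n$ sites without the additional fields. With respect to $\langle\cdot\rangle_0$, both $\langle\cdot\rangle'$ and the marginal of the unperturbed measure have densities of the form $w/\langle w\rangle_0$. Here $w$ is independent of $\langle\cdot\rangle_0$, and $w(\sigma)^{\pm1}=\cO(1)$ uniformly in $\sigma$. By Jensen's inequality, these densities have bounded positive and negative moments under $\E\langle\cdot\rangle_0$. Cauchy--Schwarz therefore gives $\E\langle|f|\rangle'\le C(\E\langle f^2\rangle)^{1/2}$ for functions $f$ of two replicas on the $n$ sites. This transfers the overlap bound.

By Jensen's inequality, $|m|^2-Nq$, $m\cdot\bar\sigma$ and $\bar\sigma^1\cdot\bar\sigma^2$ satisfy the same moment bounds as $\sigma^1\cdot\sigma^2-Nq$. We have
\[
|Mm|^2=\big\langle(\bar\sigma^1\cdot\bar\sigma^2)(m\cdot\bar\sigma^1)(m\cdot\bar\sigma^2)\big\rangle,\qquad
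\big|\langle\bar\sigma^{\otimes j}\rangle\big|^2=\big\langle(\bar\sigma^1\cdot\bar\sigma^2)^j\big\rangle .
\]
Since $\kappa_k$ is a linear combination of tensor products of central moments of total order $k$, we obtain \eqref{eq:apriori}.
\end{proof}

To improve these bounds, we use the dynamics of \cite{ABSY}. Fix a site $i$, and realize $g=(g_{ij})_{j\ne i}$ as the value at time $t$ of a Brownian motion $g(s)$ of speed $1/N$. Let $F(y)$ be the logarithm of the partition function with spin $i$ removed, and put
\[
m^\pm(s)=\nabla F(y\pm g(s)),\qquad q^\pm=\frac{|m^\pm|^2}N,\qquad \psi(s)=\frac{F(y+g(s))-F(y-g(s))}2 .
\]
The values of $m^\pm,q^\pm$ at $s=0$ are denoted by $m^0,q^0$. They are independent of $g$, and we set $m_i^0=0$. If $h_i$ is the total field at site $i$, then summing over $\sigma_i$ gives
\begin{equation}\label{eq:cavity}
m_i=\tanh(h_i+\psi(t)),\qquad (m_j)_{j\ne i}=\frac{1+m_i}2\,m^+(t)+\frac{1-m_i}2\,m^-(t).
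\end{equation}
Since $\Delta F=n-1-|\nabla F|^2$, It\^o's formula yields
\begin{equation}\label{eq:Ito}
dm^\pm=\pm(\nabla m^\pm)\,dg-\tfrac12\nabla q^\pm\,ds,\qquad
d\psi=\tfrac12(m^++m^-)\cdot dg-\tfrac14(q^+-q^-)\,ds .
\end{equation}
These equations can be differentiated in $y$. For each $s$, the vectors $m^\pm(s)$ are the magnetizations of perturbed systems of order $L+1+t$. By the Burkholder--Davis--Gundy inequality in Hilbert space, if an adapted tensor $T(s)$ is $\cO(b)$ uniformly in $s$, then $\int T\,dg=\cO(N^{-1/2}b)$.

\begin{prop}\label{prop:cum}
For every $k\ge0$, we have $\nabla^km=\cO(\sqrt N)$ and $\nabla^kq_N=\cO(1)$.
\end{prop}

\begin{proof}
We show by induction on $r\ge1$ that
\begin{equation}\label{eq:Hr}
\nabla^km=\cO(\sqrt N\,b_k)\quad\text{for all }k\ge0,\qquad\text{where } b_k=N^{(k-r)_+/4}.
\end{equation}
The case $r=1$ is \eqref{eq:apriori}. Assume \eqref{eq:Hr} for some $r$. We have to show that $\nabla^km=\cO(\sqrt N\,b_{k-1})$ for $k\ge1$. We will use that $b_0=b_1=1$ and
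\[
b_jb_l\le b_{j+l-1}\quad(j,l\ge1),\qquad N^{-1/2}b_{k+1}\le b_{k-1}\quad(k\ge1).
\]

\emph{Step 1: removing a spin.} The Leibniz rule gives $\nabla^kq_N=\cO(b_k)$. From \eqref{eq:Ito} and the Leibniz rule we then obtain, one after the other and uniformly in $s$,
\begin{equation}\label{eq:c1}
\begin{split}
\nabla^k(m^\pm-m^0)&=\cO(b_{k+1}),\qquad \nabla^k(q^\pm-q^0)=\cO(N^{-1/2}b_{k+1}),\\
\nabla^k(\psi-g\cdot m^0)&=\cO(N^{-1/2}b_{k+1}),
\end{split}
\end{equation}
for all $k\ge0$. By independence, $g\cdot\nabla^km^0=\cO(b_k)$. Let $\fh=h+g\cdot m^0$, so that $h_i+\psi(t)=\fh+\cO(N^{-1/2})$. For $\varphi\in\{\tanh,\tanh^2\}$ and $k\ge1$, the chain rule gives
\begin{equation}\label{eq:c2}
\nabla^k\varphi(h_i+\psi(t))=\varphi'(\fh)\,g\cdot\nabla^km^0+\cO(b_{k-1}),
\end{equation}
because every term with at least two differentiated factors is $\cO(b_{k-1})$. Together with \eqref{eq:cavity}, this shows for all $k\ge0$ that
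\begin{equation}\label{eq:c3}
\nabla^km_i=\cO(b_k),\qquad\nabla^k(m-m^0)=\cO(b_{k+1}),\qquad\nabla^k(q_N-q^0)=\cO(N^{-1/2}b_{k+1}).
\end{equation}

\emph{Step 2: contraction.} Fix integers $k,p\ge1$ and set
\[
b=b_{k-1},\qquad X=N^{-1/2}|\nabla^km|,\qquad Y=|\nabla^kq_N|,\qquad A=\|X\|_{2p}+\|Y\|_{2p}+b .
\]
Define $X_0,Y_0$ in the same way from $m^0$. By \eqref{eq:c3}, both $X-X_0$ and $\nabla^k(q_N-q^0)$ are $\cO(b)$. In particular, $\|\,|g\cdot\nabla^km^0|\,\|_{2p}\le C\|X_0\|_{2p}\le CA$. We use the symmetry between the sites, \eqref{eq:c2} and H\"older's inequality to find
\begin{align*}
\E Y^{2p}&=\frac nN\,\E\,Y^{2p-2}\big(\nabla^k(m_i^2),\nabla^kq_N\big)\\
&=\frac nN\,\E\,Y_0^{2p-2}(\tanh^2)'(\fh)\big(g\cdot\nabla^km^0,\nabla^kq^0\big)+O(bA^{2p-1}),\\
\E X^{2p}&=\frac nN\,\E\,X^{2p-2}|\nabla^km_i|^2=\frac nN\,\E\,X_0^{2p-2}\sech^4(\fh)\,|g\cdot\nabla^km^0|^2+O(bA^{2p-1}).
\end{align*}
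Let $T=N^{-1}m^0\cdot\nabla^km^0$. The Leibniz rule shows that $T=\frac12\nabla^kq^0+\cO(b)$. Integration by parts in $g$ gives
\begin{align*}
\E_g(\tanh^2)'(\fh)\,g\cdot\nabla^km^0&=t\,\E_g(\tanh^2)''(\fh)\;T,\\
\E_g\sech^4(\fh)\,|g\cdot\nabla^km^0|^2&=t\,\E_g\sech^4(\fh)\;X_0^2+t^2\,\E_g(\sech^4)''(\fh)\;|T|^2 .
\end{align*}
Under $\E_g$, the variable $\fh$ has the law of $h+\sqrt{tq^0}Z$, and the coefficients are Lipschitz functions of $q^0=q+\cO(N^{-1/2})$. Moreover,
\[
\tfrac12(\tanh^2)''=(1-3\tanh^2)\sech^2\le\sech^4 .
\]
Since $N^{-1/2}X_0$ and $N^{-1/2}Y_0$ are $\cO(b)$, we arrive at
\[
\E Y^{2p}\le\alpha\,\E Y^{2p}+CbA^{2p-1},\qquad
\E X^{2p}\le\alpha\,\E X^{2p}+C\|Y\|_{2p}^2A^{2p-2}+CbA^{2p-1}.
\]
Now we use $\alpha<1$. The first inequality gives $\|Y\|_{2p}/A\le C(b/A)^{1/(2p)}$, and the second then gives $\|X\|_{2p}/A\le C(b/A)^{1/(2p^2)}$. By the definition of $A$, it follows that $1\le C(b/A)^{1/(2p^2)}$, that is, $A\le Cb$. This closes the induction. The proposition is the case $r\ge k$.
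\end{proof}

\section{Proof of the Differentiated TAP Equations}\label{sec:TAP}

We return to the unperturbed system. By Proposition \ref{prop:cum}, the estimates \eqref{eq:c1} and \eqref{eq:c3} hold with every $b_k$ replaced by $1$. Define the vector $\Phi$ of errors in the TAP equations by
\[
\Phi_i=\artanh m_i-h-y_i-(Gm)_i+t(1-q_N)m_i .
\]

\begin{lemma}\label{lm:TAP}
For every $k\ge0$, we have $\nabla^k\Phi=\cO(1)$.
\end{lemma}

\begin{proof}
For scalar functions of $y$, write $A\doteq B$ if $\nabla^k(A-B)=\cO(N^{-1/2})$ for all $k\ge0$. It suffices to show that $\Phi_i\doteq0$. We know that $\psi\doteq g\cdot m^0$ and $q^\pm(s)\doteq q^0\doteq q_N$. By \eqref{eq:Ito},
\[
d(g\cdot m^\pm)=m^0\cdot dg+\big[m^\pm-m^0\pm(\nabla m^\pm)g\big]\cdot dg-\tfrac12\,g\cdot\nabla q^\pm\,ds\pm\big(1-N^{-1}-q^\pm\big)\,ds .
\]
In the terms $(\nabla m^\pm)g$ and $g\cdot\nabla q^\pm$, we replace $m^\pm,q^\pm$ by $m^0,q^0$. We estimate the main parts by independence, and the differences by \eqref{eq:c1} and $|g(s)|=\cO(1)$. This shows that the square bracket and all its derivatives are $\cO(1)$, and that $g\cdot\nabla q^\pm\doteq0$. Hence $g\cdot m^\pm(t)\doteq\psi(t)\pm t(1-q_N)$. All derivatives of $m_i$ are $\cO(1)$, so \eqref{eq:cavity} yields
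\[
(Gm)_i=g_{ii}m_i+\frac{1+m_i}2\,g\cdot m^+(t)+\frac{1-m_i}2\,g\cdot m^-(t)\doteq\psi(t)+t(1-q_N)m_i .
\]
Since $\psi(t)=\artanh m_i-h-y_i$, the claim follows.
\end{proof}

Recall the matrix $D$ from \eqref{eq:heur}. Let $\mathcal W$ be the $L^1$ Wasserstein distance between $N^{-1}\sum_i\delta_{m_i}$ and the law of $\tanh(h+\sqrt{tq}Z)$.

\begin{cor}\label{cor:res}
We have $(D-G)M=1+\cE$ with $\cE=\cO(N^{1/4})$. Furthermore, $\max_iD_{ii}=\cO(N^\epsilon)$ for every $\epsilon>0$, and $\E\mathcal W\le CN^{-1/16}$.
\end{cor}

\begin{proof}
Differentiating $\Phi$ once gives $\cE=\nabla\Phi+2tN^{-1}m(Mm)^T+t(q_N-q)M$. This is $\cO(N^{1/4})$ by \eqref{eq:apriori}. By Jensen's inequality, $e^{\pm\psi(t)}$ is at most the average of $e^{\pm g\cdot\sigma}$ in the system without spin $i$. Thus $(1-m_i^2)^{-1}=\cosh^2(h+\psi(t))=\cO(1)$, which implies the second claim.

Let $\varphi$ be $1$-Lipschitz on $[-1,1]$ with $\E\varphi(\tanh(h+\sqrt{tq}Z))=0$. By symmetry, \eqref{eq:c1} and \eqref{eq:c3},
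\[
\E\Big(\frac1N\sum_j\varphi(m_j)\Big)^2=\E\Big[\frac1N\sum_j\varphi(m^0_j)\;\E_g\varphi(\tanh\fh)\Big]+O(N^{-1/2})\le CN^{-1/4},
\]
since $|\E_g\varphi(\tanh\fh)|\le C|q^0-q|^{1/2}$. Now $\mathcal W$ is the $L^1$ distance of the two distribution functions. Smoothing them on the scale $\delta$ gives $\E\mathcal W\le C\delta+C\delta^{-1}N^{-1/8}$, and we choose $\delta=N^{-1/16}$.
\end{proof}

\section{Bounds on the Eigenvectors}\label{sec:vec}

We begin with the resolvent on scales far above the eigenvalue spacing. On these scales, the dependence of $D$ on $G$ can be removed by a standard net argument.

\begin{lemma}\label{lm:global}
Uniformly for $z$ in a bounded set with $\eta=\im z\ge N^{-1/10}$,
\begin{equation}\label{eq:global}
\E|S_N(z)-S(z)|\le CN^{-1/16}\eta^{-4}.
\end{equation}
Moreover, for every compact interval $J$,
\begin{equation}\label{eq:deloc}
\E\sum_{a:\lambda_a\in J}|u_a|_4^4\le CN^{9/10}.
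\end{equation}
\end{lemma}

\begin{proof}
For a deterministic real diagonal matrix $D'$, let $R'=(D'-G-z)^{-1}$, $r_i=\E R'_{ii}$ and $\omega=z+tN^{-1}\sum_ir_i$. The map $G\mapsto R'$ is $\eta^{-2}$-Lipschitz for the Hilbert--Schmidt norm, so $\operatorname{Var}R'_{ii}\le C/(N\eta^4)$. Integration by parts in $\E(GR')_{ii}$ therefore gives
\begin{equation}\label{eq:Pastur}
(D'_{ii}-\omega)\,r_i=1+O(N^{-1}\eta^{-4}).
\end{equation}
Multiply by $\bar r_i$, take imaginary parts and average over $i$. This yields $|r|^2/N\le t^{-1}+CN^{-1}\eta^{-6}\le C$, and hence $|\omega|\le C$. All constants are independent of $D'$.

By Gaussian concentration, the vector $\diag R'=(R'_{ii})_i$ satisfies $|\diag R'-r|\le C\eta^{-2}\log N$ outside an event of probability $\exp(-cN\log^2N)$. We take a union bound over the $\exp(O(N\log N))$ matrices $D'$ with entries in $N^{-1}\mathbb Z\cap[0,N]$. From now on, $D'$ is the matrix in this net that is closest to $D$, and $r,\omega$ are the corresponding, now random, values. By Corollary \ref{cor:res}, $\|D-D'\|_\op\le1/N$ outside an event whose probability decays faster than any power of $N$. The same corollary gives
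\[
R_z-(D-G-z)^{-1}=(D-G-z)^{-1}\,\cE\,P_z=\cO(N^{1/4}\eta^{-2}).
\]
Altogether,
\begin{equation}\label{eq:diag}
\diag R_z-r=\cO(N^{1/4}\eta^{-2}).
\end{equation}

Taking $\eta=N^{-1/10}$, we conclude that $\E|\diag R_{E+\mathrm i\eta}|^2\le CN$. On the other hand,
\[
\sum_i\big(\im(R_{E+\mathrm i\eta})_{ii}\big)^2\ge\sum_a|u_a|_4^4\,\frac{\eta^2}{((\lambda_a-E)^2+\eta^2)^2}.
\]
Integrating over $E\in J+[-1,1]$ proves \eqref{eq:deloc}.

For \eqref{eq:global}, put $\delta=N^{-1}\sum_ir_i-\E_d(d-\omega)^{-1}$, where $\E_d$ averages over $d$ only. The function $x\mapsto((1-x^2)^{-1}+t(1-q)-\omega)^{-1}$ is $C\eta^{-2}$-Lipschitz on $[-1,1]$. Hence \eqref{eq:Pastur} implies $|\delta|\le C\eta^{-2}\mathcal W+CN^{-1}\eta^{-5}$ whenever $\|D-D'\|_\op\le1/N$. If $t|\delta|\le\eta/2$, then $\E_d(d-\omega)^{-1}$ solves \eqref{eq:S} at the point $z+t\delta\in\C_+$, so it equals $S(z+t\delta)$. It follows that $|N^{-1}\sum_ir_i-S(z)|\le C|\delta|\eta^{-2}$. This bound is trivial if $t|\delta|>\eta/2$. We conclude with \eqref{eq:diag} and the bound on $\E\mathcal W$.
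\end{proof}

The estimate \eqref{eq:global} proves Theorem \ref{thm:bulk}(a). Since $M$ is positive definite and $\rho$ is continuous, it also shows that $\{\rho>0\}\subset(0,\infty)$.

Next, we show that the third and fourth cumulants of typical normal modes are small. Write $\hat m_a=u_a\cdot m$ and $\hat\kappa_{abc}=\kappa_3(u_a,u_b,u_c)$, and similarly for $\kappa_4$. Define
\[
\tau_{ab}=|\hat\kappa_{aabb}|+|\hat\kappa_{aab}\,\hat m_b|+|\hat\kappa_{abb}\,\hat m_a| .
\]
By Cauchy--Schwarz and Proposition \ref{prop:cum},
\begin{equation}\label{eq:taucrude}
\sum_{a,b}\tau_{ab}\le N|\kappa_4|+2N|\kappa_3|=\cO(N^{3/2}).
\end{equation}
This says nothing useful about the pairs with $a$ close to $b$, which are the ones that matter. They are covered by the following lemma.

\begin{lemma}\label{lm:modes}
Let $J\subset(0,\infty)$ be a compact interval. Let $W$ be any random symmetric matrix with nonnegative entries and row sums at most one, such that $W_{ab}=0$ unless $\lambda_a,\lambda_b\in J$. Then, with constants independent of $W$,
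\[
\E\sum_{a,b}W_{ab}\tau_{ab}\le CN^{1-c}.
\]
\end{lemma}

\begin{proof}
Consider the measure $\mathbb Q$ defined by $\int f\,d\mathbb Q=N^{-1}\E\sum_{a,b}W_{ab}f_{ab}$. Its mass is at most one. For every random tensor $T$ and $v\in\{u_a,u_b\}$, Parseval's identity gives $\int|T(v)|^2d\mathbb Q\le N^{-1}\E|T|^2$. For each fixed $j\ge1$, the preceding results thus give the following bounds on $L^2(\mathbb Q)$ norms:
\begin{equation}\label{eq:list}
\begin{array}{ll}
|\kappa_j(v)|:\ C,\qquad &|\nabla^j\Phi(v)|,\ |\nabla^jq_N(v)|,\ |q_N-q|:\ CN^{-1/2},\\[3pt]
\max_iD_{ii}:\ C_\epsilon N^\epsilon,\qquad &|\cE u_a|:\ CN^{-1/4},\qquad\qquad |u_a|_\infty:\ CN^{-1/40}.
\end{array}
\end{equation}

Let $k\in\{2,3\}$ and $v_1,\dots,v_k\in\{u_a,u_b\}$. For $B\subset[k]=\{1,\dots,k\}$, let $\nabla_B$ be the derivative in the directions $(v_j)_{j\in B}$. We take the inner product of $\nabla_{[k]}\Phi$ with $u_a$ and use $(D-G)u_a=\lambda_a(u_a+\cE u_a)$. The result is
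\begin{align*}
\lambda_a\,\kappa_{k+1}(u_a,v_1,\dots,v_k)={}&u_a\cdot\nabla_{[k]}\Phi+\big(t(q_N-q)u_a-\lambda_a\cE u_a\big)\cdot\nabla_{[k]}m\\
&+t\sum_{\emptyset\ne B\subset[k]}(\nabla_Bq_N)\;u_a\cdot\nabla_{[k]\setminus B}\,m\\
&-\sum_{\pi}\sum_iu_a(i)\artanh^{(|\pi|)}(m_i)\prod_{B\in\pi}\nabla_Bm_i ,
\end{align*}
where $\pi$ runs over the partitions of $[k]$ into at least two blocks. Because there are at least two blocks, the sum over $i$ is bounded by $C|u_a|_\infty(\max_iD_{ii})^3\prod_{B\in\pi}|\nabla_Bm|$.

Each term on the right is therefore bounded by a constant times a product of at most seven quantities from \eqref{eq:list}, one of which has norm at most $CN^{-1/40}$. Take $\epsilon=10^{-3}$. By Markov's inequality, outside a set of $\mathbb Q$-measure $CN^{-2\epsilon}$, each of these quantities is at most $N^\epsilon$ times its bound in \eqref{eq:list}. There we have $|\hat\kappa_{aabb}|+|\hat\kappa_{aab}|+|\hat\kappa_{abb}|\le CN^{-1/100}$. Since $\hat m_a,\hat m_b$ are bounded in $L^2(\mathbb Q)$, this region contributes at most $CN^{-1/100}$ to $\int\tau\,d\mathbb Q$.

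For the exceptional set, observe that
\[
\hat\kappa_{aab}^2\le\big\langle(u_a\cdot\bar\sigma)^4\big\rangle\big\langle(u_b\cdot\bar\sigma)^2\big\rangle=(\hat\kappa_{aaaa}+3\lambda_a^{-2})\lambda_b^{-1}.
\]
Hence $\hat\kappa_{aab}$, and likewise $\hat\kappa_{abb}$, is bounded in $L^4(\mathbb Q)$, so that $\tau$ is bounded in $L^{4/3}(\mathbb Q)$. By H\"older's inequality, the exceptional set contributes at most $CN^{-\epsilon/2}$.
\end{proof}

The last ingredient is a quantum ergodicity estimate for the observable $G$. As in \cite{CES}, we deduce it from a trace with two resolvents. Set
\[
\hat G_a=u_a\cdot Gu_a,\qquad V(x)=2t\re S(x)\quad(x\in\R).
\]

\begin{lemma}\label{lm:QE}
For every compact interval $J\subset\{\rho>0\}$,
\begin{equation}\label{eq:QE}
\E\,\frac1N\sum_{a:\lambda_a\in J}\big|\hat G_a-V(\lambda_a)\big|\le CN^{-c}.
\end{equation}
If the sum is extended over all $a$, the left hand side still tends to zero. Finally, for $z\in\C_+$,
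\begin{equation}\label{eq:V}
\int\frac{V(x)\rho(x)}{x-z}\,dx=tS(z)^2 .
\end{equation}
\end{lemma}

\begin{proof}
View $\cT$ as an operator on symmetric matrices. Its first summand has Hilbert--Schmidt norm at most $|\kappa_4|$ and rank at most $N^2$. Its second summand has Hilbert--Schmidt norm at most $|\kappa_3||m|$ and rank at most $N$. Hence the trace norm of $\cT$ is $\cO(N^{3/2})$.

Let $z,w$ be bounded, with $|\im z|,|\im w|,|z-w|\ge\eta\ge N^{-1/10}$. In this proof, $\simeq$ denotes equality up to $O(N^{-1/32}\eta^{-C})$. We apply \eqref{eq:IBP} and \eqref{eq:dR} with $B=R_z$ and with $B=R_zGR_w$. After division by $N$, each term that contains $\cT$ is $2tN^{-2}$ times the trace of $\cT$ against an operator of norm $\cO(\eta^{-3})$. It is therefore negligible, and so are the terms $\Tr A^TB$ in \eqref{eq:IBP}. Replacing $S_N$ by $S$ with the help of \eqref{eq:global}, we find
\begin{equation}\label{eq:SD}
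\E\tr GR_z\simeq tS(z)^2,\qquad
\E\tr GR_zGR_w\simeq tS(z)S(w)+\vartheta\,\E\tr GR_zR_w,
\end{equation}
where $\vartheta=t(S(z)+S(w))$. Let $\Delta=(S(z)-S(w))/(z-w)$. The resolvent identity gives $\E\tr R_zR_w\simeq\Delta$ and $\E\tr GR_zR_w\simeq\vartheta\Delta$. For $E\in J$ and $A=G-V(E)$, we conclude that
\begin{equation}\label{eq:two}
\E\tr AR_zAR_w\simeq tS(z)S(w)+(\vartheta-V(E))^2\Delta .
\end{equation}

Choose $z=E+\mathrm i\eta$ and $w=E\pm2\mathrm i\eta$, with $\eta=N^{-c}$ and $c$ so small that the error is bounded. Recall that $S$ is Lipschitz in the upper half plane near $J$. For the upper sign, $\Delta$ is bounded. For the lower sign, $\Delta=O(\eta^{-1})$ and $\vartheta-V(E)=O(\eta)$. In both cases \eqref{eq:two} is bounded, and thus
\[
\frac{c}{\eta^2}\,\E\,\frac1N\sum_{a:|\lambda_a-E|\le\eta}(\hat G_a-V(E))^2\le\E\tr\big(A\,\im R_{E+\mathrm i\eta}\,A\,\im R_{E+2\mathrm i\eta}\big)\le C .
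\]
Here we expanded the trace in the basis $(u_a)$ and dropped nonnegative terms. Covering $J$ by $O(\eta^{-1})$ such windows, we obtain $\E N^{-1}\sum_{\lambda_a\in J}(\hat G_a-V(\lambda_a))^2\le C\eta$, which implies \eqref{eq:QE}.

Finitely many intervals $J$ carry all but an arbitrarily small part of the mass of $\rho$. Since $|\hat G_a|\le\|G\|_\op$ and $V$ is bounded, the second claim follows from Theorem \ref{thm:bulk}(a). Finally, \eqref{eq:V} is the limit of the first identity in \eqref{eq:SD} at fixed $z$.
\end{proof}

\section{Proof of Bulk Universality}\label{sec:bulk}

Following \cite{BH}, we call a holomorphic function $\fs:\C_+\to\C_+\cup\R$ \emph{particle-generated} if the measure in its Nevanlinna representation is a locally finite sum $\sum_a\delta_{x_a}$ of unit masses. This class is closed under locally uniform convergence, and such convergence implies vague convergence of the measures \cite[Lemma 2.1]{BH}. We extend $\fs$ by reflection and write
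\[
\Gamma(w,w')=\partial_{w'}\frac{\fs(w)-\fs(w')}{w-w'}=\sum_a\frac1{(x_a-w)(x_a-w')^2}.
\]
The Nevanlinna representation shows that
\begin{equation}\label{eq:Nev}
|\fs'(w)|\le\frac{|\fs(w)|}{|\im w|},\qquad|\Gamma(w,w')|\le\frac{|\fs(w')|}{|\im w\,\im w'|}.
\end{equation}
We use the orthogonal case of \cite[Theorem 1.5]{BH}.

\begin{theorem}[Bourgade--Huang]\label{thm:BH}
Let $\fs$ be a random particle-generated function whose values have finite moments of all orders. Suppose that for all $p\ge1$ and $w_1,\dots,w_p\in\C\setminus\R$,
\[
\E\Big[\big(\fs'(w_1)+\fs(w_1)^2+1\big)\prod_{j=2}^p\fs(w_j)+2\sum_{j=2}^p\Gamma(w_1,w_j)\prod_{l\ne1,j}\fs(w_l)\Big]=0 .
\]
Then $\sum_a\delta_{x_a/\pi}$ has the law of $\mathrm{Sine}_1$.
\end{theorem}

Fix $I$ as in Theorem \ref{thm:bulk}, and a compact interval $J\subset\{\rho>0\}$ that contains $I$ in its interior. Let $E$ be uniformly distributed on $I$ and independent of $G$. In this section, $\E$ includes the average over $E$. With $\varrho=\pi\rho(E)=\im S(E)$, define
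\[
x_a=N\varrho\,(\lambda_a-E),\qquad z(w)=E+\frac w{N\varrho},\qquad\theta_a=|x_a-\mathrm i|^{-1},
\]
and
\[
\fs_N(w)=\frac{S_N(z(w))-\re S(E)}\varrho=\sum_a\frac1{x_a-w}-\frac{\re S(E)}\varrho .
\]
For fixed $w\notin\R$, the numbers $|x_a-w|^{-1}$ and $\theta_a$ are comparable. We also have the deterministic bounds
\begin{equation}\label{eq:theta}
\int_I\theta_a\,dE\le\frac{C\log N}N,\qquad\lambda_a\theta_a\le C\Big(\theta_a+\frac1N\Big),\qquad\theta_a\le\frac CN\ \text{ if }\lambda_a\notin J .
\end{equation}

The random functions $\fs_N$ are tight, for the reason exploited in \cite{AW}. Indeed, the weak $L^1$ inequality for the Hilbert transform shows that $\{E:|S_N(E+\mathrm i/N)|>L\}$ has Lebesgue measure at most $C/L$. Since $|S_N(z(\mathrm i))-S_N(E+\mathrm i/N)|\le C\im S_N(E+\mathrm i/N)$, the variables $\fs_N(\mathrm i)$ are tight. It remains to note that Nevanlinna functions that are bounded at one point form a normal family.

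\begin{prop}\label{prop:loop}
Let $\fs$ be a limit in distribution of a subsequence of $(\fs_N)$. Let $w_1,\dots,w_p\in\C\setminus\R$ and $f\in C_c^\infty(\C^p)$. Then, with $f$ and its Wirtinger derivatives evaluated at $(\fs(w_1),\dots,\fs(w_p))$,
\begin{equation}\label{eq:loop}
\E\Big[\big(\fs'(w_1)+\fs(w_1)^2+1\big)f+2\sum_{j=1}^p\big(\Gamma(w_1,w_j)\,\partial_jf+\Gamma(w_1,\bar w_j)\,\bar\partial_jf\big)\Big]=0 .
\end{equation}
\end{prop}

\begin{proof}
We write $z=z(w_1)$ and $R=R_z$.

\emph{Step 1: the effective potential.} We claim that
\begin{equation}\label{eq:pot}
\E\,\big|\tr GR-V(E)S_N(z)+t|S(E)|^2\big|\to0 .
\end{equation}
To see this, decompose
\[
\tr GR-V(E)S_N(z)=\frac1N\sum_a\frac{\hat G_a-V(\lambda_a)}{\lambda_a-z}+\frac1N\sum_a\frac{V(\lambda_a)-V(E)}{\lambda_a-z}.
\]
The first term is at most $C\sum_a\theta_a|\hat G_a-V(\lambda_a)|$ in absolute value. Its expectation tends to zero by \eqref{eq:theta} and Lemma \ref{lm:QE}. The second term is uniformly bounded, because $V$ is bounded on $\R$ and Lipschitz on $J$. By Theorem \ref{thm:bulk}(a) and \eqref{eq:V}, for each $E\in I$ it converges in probability to
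\[
\int\frac{V(x)-V(E)}{x-E}\,\rho(x)\,dx=tS(E)^2-V(E)S(E)=-t|S(E)|^2 .
\]
This proves \eqref{eq:pot}.

\emph{Step 2: integration by parts.} Let $\chi$ be a smooth cutoff that equals one on $[0,1]$ and vanishes on $[2,\infty)$. Set
\[
F=f\big(\fs_N(w_1),\dots,\fs_N(w_p)\big)\,\chi\Big(\frac{\sum_a\theta_a}{\log^2N}\Big),\qquad\Omega=\Big\{\sum_a\theta_a\le2\log^2N\Big\}.
\]
For fixed $E$, this is a smooth function of linear statistics of $M^{-1}$, and
\[
|F|\le C\mathbf 1_\Omega,\qquad|\partial_{\lambda_b}F|\le CN\theta_b^2\,\mathbf 1_\Omega .
\]
For fixed $N$, the matrix $FR$ and its derivatives in $G$ are bounded, by \eqref{eq:Jac}, \eqref{eq:dR} and \eqref{eq:theta}. We may thus apply \eqref{eq:IBP} with $B=FR$. The sum over $e$ does not depend on the choice of basis, and we evaluate it with $e_{aa}=u_au_a^T$ and $e_{ab}=(u_au_b^T+u_bu_a^T)/\sqrt2$ for $a<b$. This gives
\begin{align*}
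\sum_e\Tr(e\,\partial_eR)&=\frac{N^2}2S_N(z)^2+\frac N2S_N'(z)+\sum_{a\le b}\frac{\lambda_a\lambda_b\Tr\big(e_{ab}\cT(e_{ab})\big)}{(\lambda_a-z)(\lambda_b-z)},\\
\sum_e\Tr(eR)\,\partial_eF&=-\sum_a\frac{\partial_{\lambda_a}F}{\lambda_a-z}-\sum_{a,b}\frac{\lambda_b^2\,\partial_{\lambda_b}F}{\lambda_a-z}\Tr\big(e_{bb}\cT(e_{aa})\big).
\end{align*}
The two traces that involve $\cT$ are
\begin{align*}
\Tr\big(e_{ab}\cT(e_{ab})\big)&=\hat\kappa_{aabb}+\hat\kappa_{aab}\hat m_b+\hat\kappa_{abb}\hat m_a\quad(a<b),\\
\Tr\big(e_{bb}\cT(e_{aa})\big)&=\tfrac12\hat\kappa_{aabb}+\hat\kappa_{abb}\hat m_a ,
\end{align*}
and both are bounded by $\tau_{ab}$ in absolute value. We divide \eqref{eq:IBP} by $Nt\varrho^2$, average over $E$ and insert \eqref{eq:pot}. Since
\[
S_N(z)^2-t^{-1}V(E)S_N(z)+|S(E)|^2=\varrho^2\big(\fs_N(w_1)^2+1\big),\qquad N^{-1}S_N'(z)=\varrho^2\fs_N'(w_1),
\]
we obtain, using the second bound in \eqref{eq:theta},
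\begin{equation}\label{eq:approx}
\begin{split}
&\Big|\E\Big[\big(\fs_N'(w_1)+\fs_N(w_1)^2+1\big)F-2\sum_a\frac{\partial_{x_a}F}{x_a-w_1}\Big]\Big|\\
&\hspace{3cm}\le o(1)+C\,\E\,\mathbf 1_\Omega\sum_{a,b}\Big(\theta_a+\frac1N\Big)\Big(\theta_b+\frac1N\Big)\tau_{ab}.
\end{split}
\end{equation}

\emph{Step 3: the error term.} Note that $\tau_{ab}$ does not depend on $E$. Expand the product in \eqref{eq:approx}. By \eqref{eq:theta} and \eqref{eq:taucrude}, the terms that contain a factor $1/N$, or an eigenvalue outside $J$, contribute at most $CN^{-1/2}\log N$. For the other terms, define
\[
W_{ab}=\frac{cN}{\log^3N}\,\mathbf 1_{\{\lambda_a,\lambda_b\in J\}}\int_I\mathbf 1_\Omega\,\theta_a\theta_b\,dE .
\]
If $c$ is small, the row sums of $W$ are at most one, by \eqref{eq:theta} and the definition of $\Omega$. Lemma \ref{lm:modes} bounds the contribution of these terms by $CN^{-c}\log^3N$. Thus the right hand side of \eqref{eq:approx} tends to zero.

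\emph{Step 4: the limit.} On the support of $f$ we have $\sum_a\theta_a^2\le C|\im\fs_N(w_1)|\le C$. The terms in which $\partial_{x_a}$ acts on $\chi$ therefore add up to at most $C\sum_a\theta_a^3/\log^2N\to0$. What remains inside the expectation on the left of \eqref{eq:approx} is $\chi$ times the expression in \eqref{eq:loop}, evaluated at $\fs_N$. By \eqref{eq:Nev}, this expression is a bounded continuous functional of $\fs_N$. Since $\E\sum_a\theta_a\le C\log N$, the factor $\chi$ equals one with probability tending to one. We can now pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bulk}]
Part (a) was proved in Section \ref{sec:vec}. Let $\fs$ be a subsequential limit of $(\fs_N)$. We first show that $\fs(w)$ has finite moments. Let $0\le\varphi\le1$ be smooth, equal to one on $[1,2]$ and supported in $[1/2,4]$. For $L\ge4$, apply \eqref{eq:loop} with $p=1$ and $f(\zeta)=\varphi(|\zeta|/L)/(\zeta^2+1)$. As $|f|\le CL^{-2}$ and $|\nabla f|\le CL^{-3}$, the bounds \eqref{eq:Nev} give
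\[
\PP\big(L\le|\fs(w)|\le2L\big)\le\E\,\varphi(|\fs(w)|/L)\le\frac{C_w}L\,\PP\big(|\fs(w)|\ge L/2\big).
\]
A dyadic summation yields $\PP(|\fs(w)|\ge L)\le2C_wL^{-1}\PP(|\fs(w)|\ge L/2)$. By iteration, the tail decays faster than any power.

Dominated convergence now extends \eqref{eq:loop} to $f=\zeta_2\cdots\zeta_p$, so Theorem \ref{thm:BH} applies. Since the subsequence was arbitrary,
\begin{equation}\label{eq:annealed}
\Xi_E:=\sum_a\delta_{N\rho(E)(\lambda_a-E)}\longrightarrow\mathrm{Sine}_1
\end{equation}
in distribution, under the joint law of $G$ and $E$.

To remove the average over $G$, let $E_u=E+u/(N\rho(E))$ for $u\in[0,L]$. The law of $E_u$ is within $o(1)$ of that of $E$ in total variation. Moreover, $\Xi_{E_u}$ is the translate $\Xi_E-u$, dilated by a factor $1+o(1)$. We average over $u$ and use \eqref{eq:annealed} to get
\[
\limsup_{N\to\infty}\E\Big|\frac1{|I|}\int_I\Psi(\Xi_{E'})\,dE'-\E\Psi(\mathrm{Sine}_1)\Big|\le\E\Big|\frac1L\int_0^L\Psi(\mathrm{Sine}_1-u)\,du-\E\Psi(\mathrm{Sine}_1)\Big| .
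\]
The process $\mathrm{Sine}_1$ is stationary and mixing, since its Pfaffian correlation kernel \cite{Meh} vanishes at infinity. By the ergodic theorem, the right hand side tends to zero as $L\to\infty$. This proves (b).

For (c), let $p_1$ be the Gaudin--Mehta law and $\ell_a=N\rho(\lambda_a)(\lambda_{a+1}-\lambda_a)$. Take nonnegative $\varphi\in C_c((0,\infty))$ and $f\in C_c(\R)$ with $\int f=1$. For a configuration with ordered points $(x_j)$, put $\Psi=\sum_jf(x_j)\varphi(x_{j+1}-x_j)$. This functional is continuous and nonnegative, and $\E\Psi(\mathrm{Sine}_1)=\int\varphi\,dp_1$. By uniform continuity and (a),
\[
\frac1N\sum_{a<N:\,\lambda_a\in I}\frac{\varphi(\ell_a)}{\rho(\lambda_a)}=\int_I\Psi(\Xi_E)\,dE+o(1)\ge|I|\int\varphi\,dp_1-o(1)
\]
in probability. For the inequality we applied (b) to $\min(\Psi,L)$ and let $L\to\infty$. Now sum over finitely many disjoint intervals $I$ on which $\rho$ is almost constant and which carry almost all of its mass. It follows that $N^{-1}\sum_{a<N}\varphi(\ell_a)\ge\int\varphi\,dp_1-o(1)$ in probability. The measures $N^{-1}\sum_{a<N}\delta_{\ell_a}$ have mass at most one, and $p_1$ is a probability measure on $(0,\infty)$. Hence these lower bounds imply weak convergence.
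\end{proof}

\section{Proof of Edge Universality}\label{sec:edge}

In this section $h=0$. Write $G=U\diag(\gamma_a)U^T$ with $\gamma_1\ge\dots\ge\gamma_N$, where $U$ is Haar distributed and independent of the eigenvalues. We denote the average over $U$ by $\E_U$ and put
\[
d_a=\frac1{1+t-\gamma_a},\qquad\Theta=U^TMU-\diag(d_a),\qquad\hat Z=\frac{Z_N}{\E Z_N},\qquad\hat Z_s=\E_U\hat Z .
\]
Thus $\hat Z_s$ is the normalized partition function of the spherical model. By \eqref{eq:BSXY}, $\|\Theta\|_\op\to0$ in probability. The main step is to show that each entry of $\Theta$ is of order $1/N$, including those that belong to the edge of the spectrum.

Let $\Omega_L$ be the event that $c\le d_a\le C$ for all $a$ and $|\sum_ad_a-N|\le L$. The integral of $(1+t-x)^{-1}$ against the semicircle law of variance $t$ equals one, and $1+t>2\beta$. For suitable $c,C$, the convergence of the extreme eigenvalues and the central limit theorem for linear statistics \cite{Joh} therefore give $\lim_{L\to\infty}\liminf_N\PP(\Omega_L)=1$.

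\begin{lemma}\label{lm:entries}
There is a random variable $\epsilon_N\geq0$ with $\E\epsilon_N\le Ce^{-c\sqrt N}$ such that on $\Omega_L$, for large $N$ and all $a,b$,
\[
\E_U\big[\hat Z^2\Theta_{ab}^2\big]\le C_LN^{-2}\hat Z_s^2+\epsilon_N .
\]
\end{lemma}

\begin{proof}
Let $X(\xi,\xi')=(\xi_a\xi_b-\delta_{ab}d_a)(\xi_a'\xi_b'-\delta_{ab}d_a)$, so that $\Theta_{ab}^2=\langle X(U^T\sigma^1,U^T\sigma^2)\rangle$. The replicas with $|\sigma^1\cdot\sigma^2|>N^{3/4}$ contribute at most
\[
\epsilon_N=CN^2\,\E_U\,\hat Z^2\big\langle\mathbf 1_{\{|\sigma^1\cdot\sigma^2|>N^{3/4}\}}\big\rangle ,
\]
which has the required expectation by \eqref{eq:second}. We call the remaining contribution $\Sigma$.

\emph{Step 1: a Gaussian representation.} Let $\xi,\xi'$ be independent centered Gaussian vectors with covariance $\diag(d_a)$, and let $Q$ be their $2\times2$ Gram matrix. Let $p_X(r)$ be the density at $(N,N,r)$ of the signed measure $\E[X;(|\xi|^2,|\xi'|^2,\xi\cdot\xi')\in\cdot\,]$, and let $p$ be the density of $|\xi|^2$. Let $\pi_c(r)$, $r\in N+2\mathbb Z$, be the law of the inner product of two independent uniform points of $\{-1,1\}^N$. Let $\pi_s(r)\propto(1-r^2/N^2)^{(N-3)/2}$ be the corresponding probability density for the sphere of radius $\sqrt N$.

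If $\sigma^1\cdot\sigma^2=r$, then $(U^T\sigma^1,U^T\sigma^2)$ has the rotation invariant law $\E_r$ on pairs of vectors with squared norms $N$ and inner product $r$. Disintegrating Lebesgue measure with respect to the Gram matrix, we get
\[
p_X(r)=K\,\pi_s(r)\,\E_r\Big[X(\xi,\xi')\exp\Big(\frac12\sum_l\gamma_l(\xi_l^2+\xi_l'^2)-\frac{Nt}2\Big)\Big],
\]
where $K$ depends neither on $X$ nor on $r$. Replacing $X$ by $1$ and integrating over $r$ shows that $p(N)^2=K\hat Z_s^2$. Hence
\begin{equation}\label{eq:Sigma}
\Sigma=\frac{\hat Z_s^2}{p(N)^2}\sum_{|r|\le N^{3/4}}\frac{\pi_c(r)}{\pi_s(r)}\,p_X(r),\qquad
\frac{\pi_c(r)}{\pi_s(r)}=2+O\Big(\frac{1+r^4/N^2}N\Big).
\end{equation}
The second statement is Stirling's formula in the range $|r|\le N^{3/4}$.

\emph{Step 2: regularity of $p_X$.} For a real symmetric $2\times2$ matrix $T$, let $A^l=d_l(1-2\mathrm id_lT)^{-1}$. By Wick's rule,
\[
\E\,Xe^{\mathrm i\Tr TQ}=y(T)\prod_l\det(1-2\mathrm id_lT)^{-1/2},
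\]
where $y=A^a_{12}A^b_{12}$ if $a\ne b$, and $y=(A^a_{11}-d_a)(A^a_{22}-d_a)+2(A^a_{12})^2$ if $a=b$. In both cases $y$ has bounded derivatives and vanishes to second order at $T=0$.

Replace $T$ by $T/\sqrt N$, and multiply the product of determinants by $e^{-\mathrm i\sqrt N\Tr T}$. The resulting function has modulus at most $(1+c|T|^2/N)^{-N/4}$. Its logarithmic gradient is $\mathrm iN^{-1/2}(\sum_lA^l-N)=O_L(1+|T|)$, and its higher logarithmic derivatives are bounded. It follows that $T\mapsto N\,\E Xe^{\mathrm i\Tr T(Q-N)/\sqrt N}$ and its derivatives up to order six are bounded by $C_L(1+|T|)^8(1+c|T|^2/N)^{-N/4}$. Fourier inversion in three dimensions gives
\[
|p_X^{(j)}(r)|\le C_LN^{-5/2-j/2}\big(1+|r|/\sqrt N\big)^{-6}\qquad(r\in\R,\ j=0,1,2).
\]
Consequently, the sum in \eqref{eq:Sigma} equals
\[
2\sum_{r\in N+2\mathbb Z}p_X(r)+O_L(N^{-3})=\int p_X(r)\,dr+O_L(N^{-3}),
\]
where we bounded the error of the trapezoidal rule by $C\int|p_X''|$.

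\emph{Step 3: the spherical term.} By independence, $\int p_X=\tilde p(N)^2$, where $\tilde p$ is the density of $\E[\xi_a\xi_b-\delta_{ab}d_a;|\xi|^2\in\cdot\,]$. If $a\ne b$, it vanishes by symmetry. Let $\phi(x)=\E e^{\mathrm ix(|\xi|^2-N)/\sqrt N}$. On $\Omega_L$ we have
\[
e^{-Cx^2}\le|\phi(x)|\le(1+cx^2/N)^{-N/4},\qquad|\arg\phi(x)|\le C_LN^{-1/2}(|x|+|x|^3),
\]
and $|\phi|$ is even. Therefore $p(N)=(2\pi\sqrt N)^{-1}\int\phi\ge cN^{-1/2}$, and for $a=b$,
\[
\tilde p(N)=\frac1{2\pi\sqrt N}\int\phi(x)\Big(\frac{2\mathrm id_a^2x}{\sqrt N}+O\Big(\frac{x^2}N\Big)\Big)dx=O_L(N^{-3/2}).
\]
Inserting these bounds into \eqref{eq:Sigma}, we obtain $|\Sigma|\le C_LN^{-2}\hat Z_s^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
Let $w_a=(d_1-d_a+N^{-2/3})^{-1}$, and let $B$ be the matrix with entries $B_{ab}=\sqrt{w_aw_b}\,\Theta_{ab}$. We claim that $\|B\|_\op\to0$ in probability.

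By the rigidity of the GOE eigenvalues \cite{EYY}, with probability tending to one we have $\gamma_1-\gamma_a\ge c(a/N)^{2/3}$ for all $a\ge N^{1/4}$. We work on the intersection of this event with $\Omega_L$. There $w_a\le C(N/a)^{2/3}$ for $a\ge N^{1/4}$, and $w_a\le N^{2/3}$ for all $a$. Thus $\sum_{a\le\delta N}w_a\le C\delta^{1/3}N$ for fixed $\delta\in(0,1]$ and large $N$.

Split $B=B'+B''$, where $B'$ keeps the entries with $a,b>\delta N$. Then $\|B'\|_\op\le C\delta^{-2/3}\|\Theta\|_\op$, which tends to zero in probability. For the rest, Lemma \ref{lm:entries} gives
\[
\E_U\big[\hat Z^2|B''|^2\big]\le C_L\delta^{1/3}\big(\hat Z_s^2+N^2\epsilon_N\big).
\]
The variable $\hat Z_s$ has mean one, and $\hat Z^{-1}$ is tight by \eqref{eq:Zinv}. The claim follows from Markov's inequality for $\E_U$, by letting $N\to\infty$, then $\delta\to0$, and then $L\to\infty$.

Put $\epsilon=\|B\|_\op$. As quadratic forms,
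\[
\diag(d_a-\epsilon/w_a)\le U^TMU\le\diag(d_a+\epsilon/w_a).
\]
If $\epsilon<1$, the entries on both sides are nonincreasing in $a$. The min-max principle then gives
\[
|\mu_a-d_a|\le\epsilon\,\big(d_1-d_a+N^{-2/3}\big).
\]
The vector $(\beta^{-1}N^{2/3}(\gamma_a-2\beta))_{a\le k}$ converges in distribution to the $k$ largest points of the $\mathrm{Airy}_1$ point process \cite{TW,RRV}. In particular, $N^{2/3}(\mu_a-d_a)\to0$ in probability for $a\le k$. The function $\gamma\mapsto(1+t-\gamma)^{-1}$ has the value $(1-\beta)^{-2}$ and the derivative $(1-\beta)^{-4}$ at $\gamma=2\beta$, and the theorem follows.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ABSY} A. Adhikari, C. Brennecke, P. von Soosten, H.-T. Yau. Dynamical approach to the TAP equations for the Sherrington--Kirkpatrick model. \emph{J. Stat. Phys.} 183 (2021).
\bibitem{AW} M. Aizenman, S. Warzel. On the ubiquity of the Cauchy distribution in spectral problems. \emph{Probab. Theory Related Fields} 163 (2015).
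\bibitem{AT} J. R. L. de Almeida, D. J. Thouless. Stability of the Sherrington--Kirkpatrick solution of a spin glass model. \emph{J. Phys. A} 11 (1978).
\bibitem{Bia} P. Biane. On the free convolution with a semi-circular distribution. \emph{Indiana Univ. Math. J.} 46 (1997).
\bibitem{BH} P. Bourgade, J. Huang. Loop equations characterize random matrix statistics. arXiv:2607.07617.
\bibitem{BM} A. J. Bray, M. A. Moore. On the eigenvalue spectrum of the susceptibility matrix for random spin systems. \emph{J. Phys. C} 15 (1982).
\bibitem{BSV} C. Brennecke, A. Schertzer, C. Van Dam. Spin covariance fluctuations in the SK model at high temperature. arXiv:2404.19122.
\bibitem{BSXY} C. Brennecke, A. Schertzer, C. Xu, H.-T. Yau. The two point function of the SK model without external field at high temperature. arXiv:2212.14476.
\bibitem{BXY} C. Brennecke, C. Xu, H.-T. Yau. Operator norm bounds on the correlation matrix of the SK model at high temperature. arXiv:2307.12535.
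\bibitem{Poly} \emph{Bulk universality for polynomials of Wigner matrices.} Preprint, arXiv:2612.10014.
\bibitem{CES} G. Cipolloni, L. Erd\H os, D. Schr\"oder. Eigenstate thermalization hypothesis for Wigner matrices. \emph{Comm. Math. Phys.} 388 (2021).
\bibitem{DLSS} E. Davies, H. Lee, J. S. Sandhu, J. Shi. Potential Hessian ascent III: Sampling the Sherrington--Kirkpatrick model at $\beta<1/2$. arXiv:2605.03718.
\bibitem{DH} H. Du, B. Huang. Fluctuations of the Sherrington--Kirkpatrick free energy at critical temperature. arXiv:2607.02172.
\bibitem{DHMR} H. Du, B. Huang, S. Mohanty, A. Rajaraman. Sampling from the Sherrington--Kirkpatrick model up to criticality. arXiv:2610.17717.
\bibitem{EG} A. El Alaoui, J. Gaitonde. Bounds on the covariance matrix of the Sherrington--Kirkpatrick model. arXiv:2212.02445.
\bibitem{EY} L. Erd\H os, H.-T. Yau. \emph{A Dynamical Approach to Random Matrix Theory.} AMS, 2017.
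\bibitem{EYY} L. Erd\H os, H.-T. Yau, J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. \emph{Adv. Math.} 229 (2012).
\bibitem{GSS} S. Gufler, A. Schertzer, M. A. Schmidt. On the concavity of the TAP free energy in the SK model. \emph{Stochastic Process. Appl.} 164 (2023).
\bibitem{HHW} Y. He, J. Huang, X. Wang. Bulk universality of random regular graphs. arXiv:2610.08127.
\bibitem{Joh} K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.} 91 (1998).
\bibitem{KN} S. Kusuoka, S. Nakajima. A quantitative replica-symmetric bound for Sherrington--Kirkpatrick model in the entire de Almeida--Thouless region. arXiv:2608.23413.
\bibitem{Lop} P. Lopatto. Replica symmetry up to the de Almeida--Thouless line in the Sherrington--Kirkpatrick model. arXiv:2604.11921.
\bibitem{Meh} M. L. Mehta. \emph{Random Matrices.} 3rd ed., Elsevier, 2004.
\bibitem{RRV} J. Ram\'irez, B. Rider, B. Vir\'ag. Beta ensembles, stochastic Airy spectrum, and a diffusion. \emph{J. Amer. Math. Soc.} 24 (2011).
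\bibitem{Tal} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Vol. II.} Springer, 2011.
\bibitem{TAP} D. J. Thouless, P. W. Anderson, R. G. Palmer. Solution of `Solvable model of a spin glass'. \emph{Philos. Mag.} 35 (1977).
\bibitem{TW} C. A. Tracy, H. Widom. On orthogonal and symplectic matrix ensembles. \emph{Comm. Math. Phys.} 177 (1996).
\end{thebibliography}

\end{document}
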